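# THE STATISTICAL COST OF SPARSITY IN KERNEL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Compactly supported kernels are used in regularization and kriging because they make the kernel matrix sparse. In this paper we determine how much sparsity is compatible with a given accuracy. For every nonnegative definite kernel matrix with an average of $s$ nonzero entries per row, every design and every smoothing parameter, the mean squared error for a constant signal $\theta$ in noise of variance $v$ is at least $v\theta^2/(v+s\theta^2)$. Equality holds only for independent blocks, and there is a corresponding inequality for every regression function. Among all kernel matrices that are the sum of such a sparse part and a part of rank $r$, the minimax risk over a Sobolev ball of order $m$ in $d$ dimensions is of order $n^{-2m/(2m+d)}+\min\{s^{-1},(1+r)^{-2m/d}\}$. In particular, about $n^{2m/(2m+d)}$ entries per row are necessary and sufficient for a sparse matrix to give the optimal rate. The bound of order $1/s$ persists under adaptive tuning, for smooth convex losses and, for compactly supported kernels, in integrated squared error. A multilevel use of the same basis functions avoids the obstruction and is adaptively rate optimal at a cost of $O(n\log n)$ operations.

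*Key words and phrases:* covariance tapering, matrix scaling, method of regularization, minimax risk, radial basis functions, sparse matrices.

## 1. Introduction

The method of regularization in a reproducing kernel Hilbert space is a standard tool in statistics and machine learning, where it is also known as kernel ridge regression, Gaussian process regression, or kriging with a nugget. Its main drawback is the cost of working with a large kernel matrix. A natural remedy is to use a radial basis function with compact support, so that most entries of the matrix vanish. In this paper we first review the usual ways of making the matrix sparse, and then find the best accuracy that any sparse kernel matrix can give.

Consider the regression model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $x_i\in R^d$ and the errors are uncorrelated, with mean zero and variance $v>0$. The design is fixed unless stated otherwise. Let $K(\cdot,\cdot)$ be a nonnegative definite kernel, and let $J$ be the squared norm of its reproducing kernel Hilbert space. For $\lambda>0$, the minimizer of
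$$\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda J(g) \tag{1.2}$$
is
$$\hat f(x)=\sum_{j=1}^n c_jK(x,x_j),\qquad (K+\lambda I)c=y, \tag{1.3}$$
where $K$ also denotes the matrix $(K(x_i,x_j))$. We use the same letter for a function and for the vector of its values at the design points, and put $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. Then $\hat f=Sy$ with $S=K(K+\lambda I)^{-1}$, and
$$E\|\hat f-f\|_n^2=\|(I-S)f\|_n^2+\frac vn\operatorname{tr}S^2. \tag{1.4}$$

Lin and Yuan (2006) proved, in a periodic white noise model, that regularization with several classes of compactly supported radial basis functions is rate optimal and can be tuned adaptively. They keep the support radius in a fixed finite set, and in regression this leaves a fixed proportion of the $n^2$ entries of $K$ nonzero. They raised the question of how the computational advantage of compact support can be realized, and suggested two routes. One is to exploit sparsity in (1.3), by sparse factorization or conjugate gradients. The other is to adapt fast interpolation methods, such as that of Floater and Iske (1996), to noisy data.

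The first route depends on how small
$$s(K)=\frac1n\,\#\{(i,j):K_{ij}\ne0\}$$
can be. Recent work, reviewed in Section 2, gives answers for particular families of kernels. It leaves open whether a different kernel or pattern of zeros could do much better. Counting neighbors does not decide this, because $S$ is usually a full matrix when $K$ is sparse. Indeed, Gaussian priors of Vecchia type, which have sparse *precision* matrices, attain optimal rates with a bounded number of neighbors in each conditioning set (Szabó and Zhu (2024)).

Our main result, in Section 3, is a sharp finite sample inequality that holds for all kernel matrices. It shows that the risk at any fixed nonzero function, however smooth, is at least of order $1/s(K)$. We also obtain the minimax rate over all sparse plus low rank matrices, and a lower bound for the integrated error of every compactly supported kernel. To our knowledge these are the first such bounds that are not tied to a particular family of kernels. Section 4 shows that tuning does not remove the restriction. Section 5 shows that the second route does succeed. Section 6 is a discussion, and all proofs are collected in the Appendix.

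We write $a\sim b$ if $a/b$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite.

## 2. Sparse Kernel Matrices

In this section we describe three common sources of sparsity and what is known about their accuracy. The benchmark is $n^{-2m/(2m+d)}$, the optimal rate in squared error for functions of smoothness $m$ (Stone (1982)).

### 2.1. Compactly supported kernels

Let $\Phi$ be a continuous radial function supported in the unit ball, with Fourier transform
$$\tilde\Phi(\omega)\sim(1+\|\omega\|^2)^{-\tau},\qquad \tau>d/2. \tag{2.1}$$
The Wendland function $\Phi_{d,k}$, $k\ge1$, has this property with $\tau=k+(d+1)/2$ (Wendland (1998), Theorem 2.1). For evenly spread points, the kernel $\Phi((x-x')/\sigma)$ has $s(K)\sim1+n\sigma^d$.

Xiang, Dai, Genton and Wang (2026) showed that generalized Wendland kernels with $\tau\ge m$ keep the optimal rate on quasi-uniform designs when
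$$\sigma\sim n^{-(\tau-m)/\{\tau(2m+d)\}}. \tag{2.2}$$
For periodic Matérn kernels of order $\tau$ and length scale $\sigma$, Sanz-Alonso (2026) found the exact order of the risk under the best choice of $\lambda$. It contains the term $(n\sigma^d)^{-4\tau/(4\tau+d)}$.

### 2.2. Tapering, truncation and independent blocks

A global kernel can be made sparse by multiplying it by a compactly supported one. This is covariance tapering (Furrer, Genton and Nychka (2006); Kaufman, Schervish and Nychka (2008)). A cruder device is to divide the observations into groups and set $K_{ij}=0$ between groups. Stein (2013) reported that such independent blocks often outperform tapering in parameter estimation.

Kassi, Stankewitz and Szabó (2026) truncate the matrix that is inverted, and keep the original kernel for evaluation. For a rescaled Gaussian kernel they obtain the optimal rate, up to logarithms, with $n^{2m/(2m+d)}(\log n)^{d/2}$ entries per row. For that kernel and scaling, they also show that a logarithmically smaller truncation radius gives too large a bias.

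### 2.3. Sparse plus low rank matrices

Approximations of rank about $n^{d/(2m+d)}$ are known to preserve the optimal rate (Bach (2013); Yang, Pilanci and Wainwright (2017)). It is common to add a low rank matrix, intended for the large scales, to a sparse matrix, intended for the small scales. Examples are the model of Vanhatalo and Vehtari (2008) and the full-scale approximation of Sang and Huang (2012).

To cover these constructions, let $\mathcal K(s,r)$ be the set of all nonnegative definite $n\times n$ matrices of the form
$$K=A+L,\qquad s(A)\le s,\quad \operatorname{rank}L\le r,$$
with $A$ and $L$ symmetric. The two parts need not be nonnegative definite separately, and they may depend on the design in any way.

## 3. Rates of Convergence under Sparsity

If $S$ had the same zeros as $K$, the Cauchy–Schwarz inequality would bound $f'Sf$ in terms of $\operatorname{tr}S^2$ and the pattern of zeros. Our starting point is that the same bound holds, with the same constant, even though $S$ may have no zeros at all.

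**Proposition 1.** *Let $K$ be a nonnegative definite matrix, $\lambda>0$ and $S=K(K+\lambda I)^{-1}$. For every $f\in R^n$,*
$$(f'Sf)^2\le\operatorname{tr}(S^2)\sum_{i,j:\,K_{ij}\ne0}f_i^2f_j^2. \tag{3.1}$$

For $f\ne0$, define the weighted number of entries per row
$$s_f(K)=\frac{1}{n\|f\|_n^4}\sum_{i,j:\,K_{ij}\ne0}f_i^2f_j^2 .$$
It equals $s(K)$ when $f$ is constant, and in general it is at most $s(K)\max_if_i^4/\|f\|_n^4$.

**Theorem 1.** *Consider the estimator* (1.3) *in the model* (1.1), *with any design, any nonnegative definite $K\neq0$ and any $\lambda>0$. Write $s=s(K)$.*

1. *For every $f$ with $\|f\|_n>0$,*
$$E\|\hat f-f\|_n^2\ \ge\ \frac{v\|f\|_n^2}{v+s_f(K)\|f\|_n^2}. \tag{3.2}$$
2. *If $f\equiv\theta\ne0$, the right side of* (3.2) *is $v\theta^2/(v+s\theta^2)$. Equality then holds if and only if the observations can be divided into groups of size $s$ such that $K_{ij}=\lambda\theta^2/v$ within groups and $K_{ij}=0$ between groups.*
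3. *If $|f(x_i)|\ge a>0$ for all $i$, then*
$$E\|\hat f-f\|_n^2\ \ge\ \frac vs\Big(1-\frac{\|f\|_n}{a^2}\sqrt{\frac vs}\,\Big)_+^2 .$$

Thus a matrix with $s$ entries per row can do essentially no better than an average of $s$ observations. With 50 entries per row and $\theta^2=v$, the risk is at least $v/51$ whatever the sample size. The leading constant in part 3 is also sharp for nonconstant functions. On a regular grid, averaging over cubical blocks of $s$ points is a limit of estimators (1.3), and has risk $v/s+O((s/n)^{2/d})$ for Lipschitz $f$.

Theorem 1 is a statistical analogue of the theorem of Turán (1941). That theorem implies $\operatorname{rank}K\ge n/s(K)$ when $K$ has positive diagonal, and its extremal graphs are also unions of cliques. The rank does not control (1.4), however, since the nonzero eigenvalues may be arbitrarily small. Our proof uses diagonal matrix scaling (Sinkhorn (1964); Marshall and Olkin (1968)). Barak, Dvir, Wigderson and Yehudayoff (2011) used scaling to prove rank bounds for sparse matrices. The new point here is that a scaling of $I+|K|/\lambda$, with absolute values taken entrywise, controls the bias and the variance together and loses nothing in the constant.

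The restriction is not special to squared error loss. The next result covers penalized logistic regression, for example.

**Corollary 1.** *Let $\ell(y,\cdot)$ be convex, with a derivative $\dot\ell(y,\cdot)$ that is Lipschitz with constant $\Lambda$. Suppose the variables $\dot\ell(y_i,f(x_i))$ are uncorrelated, with mean zero and finite variances at least $w>0$. If $\hat f$ minimizes $\sum_i\ell(y_i,g(x_i))+\lambda J(g)$, then $E\|\hat f-f\|_n^2$ is at least one quarter of the right side of* (3.2) *with $v=w/\Lambda^2$.*

We turn to minimax rates. Let $\Omega=[0,1]^d$, let $m>d/2$, and let $H^m(Q)$ be the set of $f$ with $\|f\|^2_{H^m(\Omega)}\le Q$. Put $\delta_n=\{(\log n)^2/n\}^{1/d}$. We assume that the design lies in $\Omega$ and satisfies the following condition, for fixed constants $0<c_0\le C_0$.

**(D)** Every open or closed cube in $\Omega$, with sides of length $h\ge\delta_n$ parallel to the axes, contains between $c_0nh^d$ and $C_0nh^d$ design points.

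For large $n$ this holds for quasi-uniform designs. It also holds almost surely for samples from a density bounded away from zero and infinity.

**Theorem 2.** *Assume* (D). *For all sufficiently large $n$, uniformly in $1\le s\le n$ and integers $0\le r\le n$,*
$$\inf_{K\in\mathcal K(s,r),\ \lambda>0}\ \sup_{f\in H^m(Q)}E\|\hat f-f\|_n^2\ \sim\ n^{-\frac{2m}{2m+d}}+\min\Big\{\frac1s,\ (1+r)^{-\frac{2m}{d}}\Big\}. \tag{3.3}$$

Hence the optimal rate is attainable if and only if
$$\max\big\{s\,n^{-2m/(2m+d)},\ r\,n^{-d/(2m+d)}\big\}$$
stays bounded away from zero. A purely sparse kernel matrix needs of order $n^{1+2m/(2m+d)}$ nonzero entries. This always exceeds $n^{3/2}$, and it is $n^{5/3}$ for $m=d=2$. At the level of rates, a sparse part and a low rank part together achieve no more than the better of the two can achieve alone. An unpenalized intercept or polynomial trend is a limit of low rank terms with bounded $r$, so it does not help either.

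For compactly supported kernels there is also a bound on the error at new points. It needs neither translation invariance nor positive definiteness, and it includes interpolation.

**Theorem 3.** *Let $x_1,x_2,\dots$ be independent with a density $p\le\bar p$ on $R^d$, and let the assumptions on the errors in* (1.1) *hold conditionally on the design. Let $K(\cdot,\cdot)$ be symmetric and measurable, with $K(x,x')=0$ for $\|x-x'\|>\sigma$. Let $\lambda\ge0$, and suppose $K+\lambda I$ is almost surely nonsingular for the sample sizes $n$ and $n+1$. Then, for every measurable $f$, the estimator* (1.3) *satisfies*
$$E\int(\hat f-f)^2p\,dx\ \ge\ \frac{\int\min(v,f^2)\,p\,dx}{4\cdot5^d\,(1+3^d\bar p\,n\sigma^d)}. \tag{3.4}$$

The nonsingularity condition is automatic for nonnegative definite kernels with $\lambda>0$. The kernel may change arbitrarily with $n$. To reach the rate $n^{-2m/(2m+d)}$ at even one nonzero $f$, its support radius must be at least of order $n^{-1/(2m+d)}$. This is the exponent approached by (2.2) as $\tau\to\infty$.

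## 4. Adaptive Tuning

In practice the smoothing parameter and the support radius are chosen from the data. The estimator is then nonlinear, and Theorem 1 does not apply directly. As in Lin and Yuan (2006), we let $\lambda$ vary continuously and let the kernel range over a finite list, which here may grow rapidly with $n$. We bound the loss of an oracle that sees both $y$ and $f$. The bound therefore applies to $C_p$, cross-validation, marginal likelihood and any other selection rule.

**Theorem 4.** *Suppose the errors in* (1.1) *are independent $N(0,v)$ and $\|f\|_n>0$. Let $K_1,\dots,K_M$ be nonnegative definite with $s_f(K_j)\le s$, and let $\hat f_{j,\lambda}=K_j(K_j+\lambda I)^{-1}y$. Put $R_*=v\|f\|_n^2/(v+s\|f\|_n^2)$. Then*
$$E\inf_{j\le M,\ \lambda>0}\|\hat f_{j,\lambda}-f\|_n\ \ge\ R_*^{1/2}-\sqrt{\frac vn}\Big\{1+\sqrt{2\log(Mn^2)}\Big\}-\frac{(\|f\|_n^2+v)^{1/2}}{n}. \tag{4.1}$$
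*If $\|f\|_n\sim1$, $s\ge1$ and $s\log(Mn)=o(n)$, then the infimum is at least $(1-o_P(1))R_*^{1/2}$.*

When $s\le n^{2m/(2m+d)}$, the last conclusion allows $\exp\{o(n^{d/(2m+d)})\}$ candidate kernels.

The theorem also has a Bayesian reading. Under a centered Gaussian prior with covariance matrix $vK_j/\lambda$, the posterior is symmetric about $\hat f_{j,\lambda}$. It therefore gives mass at most $1/2$ to any ball around $f$ that excludes $\hat f_{j,\lambda}$. Under the conditions of the theorem, such posteriors cannot contract in $\|\cdot\|_n$ faster than $s^{-1/2}$, even with empirical Bayes choices of $j$ and $\lambda$.

## 5. Multilevel Regularization

The estimator (1.3) centers one basis function at each observation. In this section we use the same basis functions on a sequence of grids, following Floater and Iske (1996), and obtain linear systems with a bounded number of entries per row.

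Let $\Phi$ be as in (2.1), and fix an integer $b\ge2$. Put $\Phi_j(x)=b^{jd}\Phi(b^jx)$, and let $J_j$ be the squared norm associated with the kernel $\Phi_j(x-x')$ on $R^d$. Let $V_j$ be the span of the $N_j=(b^{j+1}+1)^d$ functions
$$\Phi_j(\cdot-z),\qquad z\in\Omega\cap b^{-j-1}\mathbb Z^d .$$
Let $j_n$ be the largest integer with $b^{-j_n-1}\ge\delta_n$. For $j=0,\dots,j_n$, fit the current residuals by
$$g_j=\arg\min_{g\in V_j}\Big\{\Big\|y-\sum_{i<j}g_i-g\Big\|_n^2+b^{-2\tau}J_j(g)\Big\}. \tag{5.1}$$
After all the levels have been fitted, discard those that are comparable to noise:
$$\hat f^*=\sum_{j=0}^{j_n}g_j\,1\{\|g_j\|_n^2>16vN_j/n\}. \tag{5.2}$$
The estimator uses $v$, but not $m$ or $Q$.

**Theorem 5.** *Assume* (D) *and independent $N(0,v)$ errors, and let $d/2<m_0<\tau$. There is $b_0$, depending only on $\Phi$, $m_0$, $c_0$ and $C_0$, such that the following hold for each fixed $b\ge b_0$.*

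1. *For every $m\in(d/2,m_0]$ and $Q>0$,*
$$\sup_{f\in H^m(Q)}E\|\hat f^*-f\|_n^2=O\big(n^{-\frac{2m}{2m+d}}\big).$$
2. *The normal equations of* (5.1) *have at most $(4b+1)^d$ nonzero entries per row, and their condition numbers are bounded uniformly in $j$ and $n$. For any fixed $\gamma>0$, they can all be formed and solved to relative accuracy $n^{-\gamma}$ with $O(n\log n)$ arithmetic operations and evaluations of $\Phi$.*

The estimate for a single level in the proof is adapted from Le Gia, Sloan and Wendland (2010) and Wendland (2010), who analyzed multilevel interpolation and penalized least squares for deterministic data. Iterating that estimate loses a constant factor at each level, and hence a power of $n$. We avoid the loss by applying it to each frequency band of $f$ only from the level that resolves the band. Thresholding whole levels is an idea from wavelet estimation (Kerkyacharian, Picard and Tribouley (1996)).

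## 6. Discussion

Sparsity of the kernel matrix can save at most a factor of order $n^{d/(2m+d)}$ in its number of entries if the optimal rate is to be kept. No choice of radial function, taper or pattern of zeros changes this. Together with the results of Szabó and Zhu (2024), it gives a polynomial separation between sparse covariance matrices and sparse precision matrices as tools for smoothing noisy data. Theorem 5 shows that compactly supported basis functions remain useful when they are employed at several scales.

The lower bounds concern the estimator (1.3) and its variants above, and are not bounds on the running time of arbitrary algorithms. They do not cover a method that solves a sparse system and then multiplies by a full matrix, as in Kassi, Stankewitz and Szabó (2026). Nor do they cover a kernel that depends on the responses without restriction. Theorems 1, 2, 4 and 5 measure error at the design points, and we have treated integrated error only for sparsity that comes from compact support. It would be interesting to find the exact constant in (3.3) when $s$ is so large that block averages are too biased.

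## Appendix

We begin with two lemmas. The existence statement in the first is a case of symmetric matrix scaling, and we include its short proof.

**Lemma A.1.** *Let $A$ be a symmetric $n\times n$ matrix and let $u_1,\dots,u_n>0$. There is $Z=\operatorname{diag}(z_i)$, with $0<z_i\le1$, such that $B=ZAZ$ and $t_i=1-z_i^2$ satisfy*
$$\sum_j|B_{ij}|u_j=t_iu_i,\qquad i=1,\dots,n. \tag{A.1}$$
*Moreover, $-I\le B\le I$ and $I+A\le Z^{-2}$.*

**Proof.** The function
$$\Psi(a)=\frac12\sum_{i,j}|A_{ij}|u_iu_je^{a_i+a_j}+\sum_iu_i^2\Big(\frac12e^{2a_i}-a_i\Big)$$
tends to infinity as $\|a\|\to\infty$, so it has a minimizer. Put $z_i=e^{a_i}$ at this point. The equation $\partial\Psi/\partial a_i=0$ is (A.1) multiplied by $u_i$, and it shows that $t_i\ge0$. For any $w\in R^n$,
$$|w'Bw|\le\frac12\sum_{i,j}|B_{ij}|\Big(w_i^2\frac{u_j}{u_i}+w_j^2\frac{u_i}{u_j}\Big)=\sum_it_iw_i^2 .$$
Hence $-I\le B\le I-Z^2$. The upper bound says that $Z(I+A)Z\le I$. ∎

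The second lemma contains sampling inequalities of a standard type; see Utreras (1988).

**Lemma A.2.** *Let $\alpha>d/2$, and suppose* (D) *holds with some $\delta\in(0,1]$ in place of $\delta_n$. The following hold for $u\in H^\alpha(\Omega)$, with $C$ depending only on $d,\alpha,c_0,C_0$.*

(a) *If $\Omega$ is divided into $N^d$ equal cubes with $N\le1/\delta$, there is a piecewise polynomial $P$ of degree less than $\alpha$ with $\|u-P\|_n+\|u-P\|_{L_2(\Omega)}\le CN^{-\alpha}\|u\|_{H^\alpha(\Omega)}$.*

(b) *We have*
$$\|u\|_n\le C\{\|u\|_{L_2(\Omega)}+\delta^\alpha\|u\|_{H^\alpha(\Omega)}\},\qquad \|u\|_{L_2(\Omega)}\le C\{\|u\|_n+\delta^\alpha\|u\|_{H^\alpha(\Omega)}\}.$$

**Proof.** Let $\Gamma$ be one of the cubes, with side $h=1/N$. The Bramble–Hilbert lemma (Dupont and Scott (1980), including fractional orders), Sobolev embedding and scaling give a polynomial $P$ of degree less than $\alpha$ with
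$$\sup_\Gamma|u-P|^2\le Ch^{2\alpha-d}|u|_{\alpha,\Gamma}^2 .$$
Here $|u|_{\alpha,\Gamma}$ is the Sobolev seminorm, and $\sum_\Gamma|u|^2_{\alpha,\Gamma}\le C\|u\|^2_{H^\alpha(\Omega)}$. Summing over the cubes and using (D) proves (a).

By Markov's inequality for polynomials, there is $a\ge1$, depending only on $d$ and $\alpha$, such that $|P|\ge\frac12\sup_\Gamma|P|$ on some subcube of $\Gamma$ of side $h/a$. If $a\delta\le1$, take $N=\lfloor1/(a\delta)\rfloor$. Then (D) applies to these subcubes, and
$$\|P\|_n^2\sim\sum_\Gamma h^d\sup_\Gamma P^2\sim\|P\|^2_{L_2(\Omega)} .$$
Now (b) follows from (a). If $a\delta>1$, then (b) follows from Sobolev embedding. ∎

**Proof of Proposition 1.** Replacing $K$ by $K/\lambda$, we take $\lambda=1$. By continuity we may assume that no $f_i$ is zero. Apply Lemma A.1 with $A=K$ and $u_i=|f_i|$. Since $I+K$ is positive definite and $I+K\le Z^{-2}$,
$$I-S=(I+K)^{-1}\ge Z^2. \tag{A.2}$$
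By (A.2), (A.1) and the Cauchy–Schwarz inequality,
$$0\le f'Sf\le\sum_it_if_i^2=\sum_{i,j}|B_{ij}||f_i||f_j|\le(\operatorname{tr}B^2)^{1/2}\Big(\sum_{K_{ij}\ne0}f_i^2f_j^2\Big)^{1/2}. \tag{A.3}$$
Using (A.2) again,
$$S=K^{1/2}(I+K)^{-1}K^{1/2}\ge K^{1/2}Z^2K^{1/2}\ge0 .$$
The matrix $K^{1/2}Z^2K^{1/2}$ has the same eigenvalues as $B=ZKZ$. Monotonicity of eigenvalues therefore gives
$$\operatorname{tr}B^2\le\operatorname{tr}S^2, \tag{A.4}$$
and (3.1) follows. Note that (A.2) and (A.4) hold for every choice of the weights $u_i$. ∎

**Proof of Theorem 1(1).** Put $t=f'Sf/f'f$ and $s_f=s_f(K)$. By the Cauchy–Schwarz inequality,
$$\|(I-S)f\|_n^2\ge(1-t)^2\|f\|_n^2. \tag{A.5}$$
Proposition 1 says that $t^2\le s_f\operatorname{tr}(S^2)/n$. If $s_f=0$, then $t=0$ and (3.2) follows. Otherwise (1.4) gives
$$E\|\hat f-f\|_n^2\ge(1-t)^2\|f\|_n^2+vt^2/s_f .$$
The right side has its unique minimum at $t=s_f\|f\|_n^2/(v+s_f\|f\|_n^2)$, and the minimum is the right side of (3.2). ∎

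**Proof of Theorem 1(2).** Take $\lambda=1$, and write $\mathbf 1$ for the vector of ones. For the block matrix in the statement, $S$ is $t=s\theta^2/(v+s\theta^2)$ times the projection onto vectors constant on the groups. The risk is $(1-t)^2\theta^2+vt^2/s$, so equality holds.

Conversely, suppose equality holds. Then $t$ has this same value, and (A.5) and the upper bounds for $f'Sf$ in (A.3) are equalities.

Equality in (A.5) gives $(I-S)\mathbf 1=(1-t)\mathbf 1$, so $K\mathbf 1=\{t/(1-t)\}\mathbf 1$. The first equality in (A.3) gives $\mathbf 1'(I-S-Z^2)\mathbf 1=0$. By (A.2) this implies $(I-S)\mathbf 1=Z^2\mathbf 1$. Thus $Z^2=(1-t)I$ and $B=(1-t)K$.

Now (A.1) gives $\sum_j|K_{ij}|=t/(1-t)=\sum_jK_{ij}$, so all entries of $K$ are nonnegative. Equality in the last step of (A.3) shows that the nonzero entries have a common value $\kappa$. Each row therefore has exactly $s$ of them, and $\kappa=t/\{(1-t)s\}=\theta^2/v$.

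Finally, $K/\kappa$ is a nonnegative definite matrix of zeros and ones with no zero row. It is therefore the Gram matrix of unit vectors, any two of which are equal or orthogonal. Equality of these vectors defines the groups. ∎

**Proof of Theorem 1(3).** Take $\lambda=1$ and let $R$ denote the risk. We may assume $R\le v/s$. Apply Lemma A.1 to $K$ with $u_i=1$, and put $\bar t=n^{-1}\sum_it_i$. By (A.2),
$$a^2(1-\bar t)\le n^{-1}f'Z^2f\le n^{-1}f'(I-S)f\le\|f\|_n(v/s)^{1/2}.$$
By (A.1) and (A.4), $n\bar t=\sum_{i,j}|B_{ij}|\le(ns\operatorname{tr}S^2)^{1/2}$. Hence $R\ge v\bar t^{\,2}/s$, and the result follows. ∎

**Proof of Corollary 1.** Put $e=\hat f-f$, $\xi_i=-\dot\ell(y_i,f_i)/\Lambda$ and $\lambda_1=2\lambda/\Lambda$. Convexity and the Lipschitz condition give a random diagonal matrix $H$, with $0\le H\le I$, such that $-\dot\ell(y_i,\hat f_i)/\Lambda=(\xi-He)_i$. The first order condition for $\hat f$, evaluated at the design points, is
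$$\lambda_1(f+e)=K(\xi-He).$$
With $S=K(K+\lambda_1I)^{-1}$, this can be written as
$$S(f+\xi)-f=e-S(I-H)e .$$
The right side has norm at most $2\|e\|_n$. The expected squared norm of the left side is at least (1.4) with $v=w/\Lambda^2$. Apply Theorem 1(1). ∎

**Proof of Theorem 2.** Put $N_*=\lceil n^{1/(2m+d)}\rceil$, so that $N_*^{-2m}\sim N_*^d/n\sim n^{-2m/(2m+d)}$. For large $n$ we have $4N_*\le1/\delta_n$.

*Upper bound.* Let $D$ be the dimension of the space of polynomials of degree less than $m$. Divide $\Omega$ into $N^d$ equal cubes, with $N\le N_*$. Suppose $K$ is an orthogonal projection whose range contains the value vectors of all piecewise polynomials of degree less than $m$. With $\lambda=1/n$, (1.4) and Lemma A.2(a) bound the risk on $H^m(Q)$ by
$$C(N^{-2m}+n^{-2})+v\operatorname{rank}(K)/n. \tag{A.6}$$

First take $N=N_*$. Split the points in each cube into groups of size $\lfloor s\rfloor$, with at most one smaller group. Let $K$ project onto the vectors that are polynomial of degree less than $m$ on each group. This matrix is block diagonal, with $s(K)\le s$ and rank at most $D(2n/s+N_*^d)$. So (A.6) is at most $C(N_*^{-2m}+1/s)$.

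Next, if $r\ge D$, take $N=\min\{N_*,\lfloor(r/D)^{1/d}\rfloor\}$ and let $K$ project onto the piecewise polynomials. Its rank is at most $DN^d\le r$. If $r<D$, take $K=0$. In both cases the risk is at most $C\{N_*^{-2m}+(1+r)^{-2m/d}\}$. The better of the sparse and low rank choices gives the upper bound.

*Lower bound.* Fix $K=A+L\in\mathcal K(s,r)$. The class is closed under multiplication by positive numbers, so take $\lambda=1$. Let $R$ be the supremum of the risk over $H^m(Q)$.

Choose a smooth function $\psi$, supported in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. For $N\le2N_*$ and $a\in[-1,1]^{N^d}$, put
$$f_a(x)=c_1N^{-m}\sum_{k\in\{0,\dots,N-1\}^d}a_k\psi(Nx-k).$$
For integers $l\ge0$ we have $\|f_a\|_{H^l}\le C_lc_1N^{l-m}$. By interpolation, $f_a\in H^m(Q)$ if $c_1$ is a small enough constant. Also $\|f_a\|_n\le c_1N^{-m}$. By (D), each $\psi(N\cdot-k)$ equals one at no fewer than $c_2nN^{-d}$ design points, where $c_2=2^{-d}c_0$.

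We first recover the usual bound. Take $N=N_*$. The value vectors of the functions $c_1N^{-m}\psi(N\cdot-k)$ are orthogonal, with squared lengths at least $c_1^2c_2nN_*^{-2m-d}\ge c$. Let $e_k$ be their normalizations, and put $\gamma_k=e_k'Se_k$. Averaging (1.4) over independent random signs $a_k$ gives
$$R\ge\frac1n\sum_k\{c(1-\gamma_k)^2+v\gamma_k^2\}\ge cN_*^d/n. \tag{A.7}$$

It remains to prove $R\ge c\min\{1/s,(1+r)^{-2m/d}\}$. This follows from (A.7) if $1+r>N_*^d$. Otherwise take $N=\lceil(2+2r)^{1/d}\rceil$, so that $N\le2N_*$ and $N^d\ge2r$. Apply Lemma A.1 to the sparse part $A$, with $u_i=1$. There are two cases.

Suppose first that $\sum_it_i\le c_2n/4$. The condition $LZ^2f_a=0$ defines a subspace of codimension at most $r$ in the coefficients $a$. Let $a$ be an extreme point of its intersection with $[-1,1]^{N^d}$. At most $r$ coordinates of $a$ lie in $(-1,1)$, since otherwise $a$ could be moved in two opposite directions within the intersection. So at least $N^d/2$ coordinates equal $\pm1$.

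Put $f=f_a$ and $g=Z^2f$. Since $Lg=0$ and $I+A\le Z^{-2}$,
$$f'(I+K)^{-1}f\ge2g'f-g'(I+K)g=2g'f-g'(I+A)g\ge f'Z^2f .$$
We have $|f_i|=c_1N^{-m}$ for at least $c_2n/2$ indices. Therefore
$$\|f\|_nR^{1/2}\ge\frac1nf'(I-S)f\ge c_1^2N^{-2m}\Big(\frac{c_2}2-\frac1n\sum_it_i\Big)\ge\frac{c_1^2c_2}{4}N^{-2m}.$$
It follows that $R\ge cN^{-2m}\ge c(1+r)^{-2m/d}$.

Suppose instead that $\sum_it_i>c_2n/4$. The matrix $B=ZAZ$ has at most $ns$ nonzero entries, so (A.1) gives
$$\operatorname{tr}B^2\ge\Big(\sum_it_i\Big)^2\Big/(ns)\ge cn/s .$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$. The singular values of $B$ are at most one. Since $B$ differs from $ZKZ$ by a matrix of rank at most $r$, and $0\le Z\le I$, the $(k+r)$th largest singular value of $B$ is also at most $\mu_k$. Using $\min(1,\mu)\le2\mu/(1+\mu)$, we get
$$\operatorname{tr}B^2\le r+\sum_k\min(1,\mu_k)^2\le r+4\operatorname{tr}S^2 .$$
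Thus $c/s\le r/n+4R/v$. By (A.7), $r/n\le N_*^d/n\le CR$. Hence $R\ge c/s$. ∎

**Proof of Theorem 3.** Draw $n+1$ design points, and let $\Sigma=K+\lambda I$ be the corresponding matrix of order $n+1$. Let $w_i$ be the vector of weights with which (1.3), computed from the other $n$ observations, predicts at $x_i$. Its $i$th coordinate is zero, and its other coordinates are $\Sigma_{i,-i}(\Sigma_{-i,-i})^{-1}$. Let $W$ have rows $w_i$, and put
$$\beta=(I-W)f,\qquad q_i=\beta_i^2+v\|w_i\|^2 .$$
Then $q_i$ is the conditional mean squared error of the prediction at $x_i$, and $Eq_i$ is the left side of (3.4).

By construction $(I-W)\Sigma$ is a diagonal matrix $\Delta$, with entries $\det\Sigma/\det\Sigma_{-i,-i}\ne0$. Hence $U=(I-W)^{-1}=\Sigma\Delta^{-1}$ exists, and $U_{ij}=0$ when $\|x_i-x_j\|>\sigma$. Write $u_j$ for the $j$th column of $U$. The identity $U-I=WU$ gives
$$|(U-I)_{ij}|\le\|w_i\|\,\|u_j\|. \tag{A.8}$$

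Tile $R^d$ by a grid of half-open cubes of side $\sigma$. For a cube $\Gamma$, let $\Gamma^*$ and $\Gamma^{**}$ be the concentric blocks of $3^d$ and $5^d$ cubes. Let $n_\Gamma$ be the number of points in $\Gamma^*$, and put $q_\Gamma=\sum_{x_i\in\Gamma^{**}}q_i$. We claim that, for every $\Gamma$ containing a design point,
$$q_\Gamma\ge\frac1{4n_\Gamma}\sum_{x_i\in\Gamma}\min(v,f_i^2). \tag{A.9}$$

This is clear if $q_\Gamma>v/4$, so assume $q_\Gamma\le v/4$. Then $\sum_{x_i\in\Gamma^{**}}\|w_i\|^2\le1/4$. If $x_j\in\Gamma^*$, the $j$th column of $U-I$ is supported on the points in $\Gamma^{**}$. By (A.8) its norm is at most $\|u_j\|/2$. Thus $\|u_j\|\le1+\|u_j\|/2$, that is, $\|u_j\|\le2$.

For $x_i\in\Gamma$, the identity $f=\beta+(U-I)\beta$ and (A.8) now give
$$|f_i|\le|\beta_i|+2\|w_i\|\sum_{x_j\in\Gamma^*}|\beta_j|\le|\beta_i|+2\|w_i\|(n_\Gamma q_\Gamma)^{1/2}.$$
By Minkowski's inequality,
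$$\Big(\sum_{x_i\in\Gamma}f_i^2\Big)^{1/2}\le q_\Gamma^{1/2}+(n_\Gamma q_\Gamma)^{1/2}\le2(n_\Gamma q_\Gamma)^{1/2},$$
which proves (A.9).

Let $\Gamma(i)$ be the cube containing $x_i$. Summing (A.9) over the cubes gives
$$4\cdot5^d\sum_iq_i\ge\sum_i\frac{\min(v,f_i^2)}{n_{\Gamma(i)}} .$$
Given $x_i$, the mean of $n_{\Gamma(i)}$ is at most $1+n\bar p(3\sigma)^d$. Take expectations and apply Jensen's inequality conditionally on $x_i$ to obtain (3.4). ∎

**Proof of Theorem 4.** Write $S_{j,\lambda}=K_j(K_j+\lambda I)^{-1}$. For fixed $j$, the difference of two such matrices is semidefinite, so its operator norm is at most the absolute value of its trace. Also $\operatorname{tr}S_{j,\lambda}\in[0,n)$. Divide this range into $n^2$ intervals of length $1/n$, and choose one $\lambda$ for each interval that is met. We obtain a set $\mathcal N$ of at most $Mn^2$ pairs $(j,\lambda)$, independent of $y$. With $G_{j,\lambda}=\|\hat f_{j,\lambda}-f\|_n$, it satisfies
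$$\inf_{j,\lambda}G_{j,\lambda}\ge\min_{\mathcal N}G_{j,\lambda}-\|y\|_n/n. \tag{A.10}$$

A function $G$ of a standard normal vector with Lipschitz constant $\kappa$ satisfies $\operatorname{var}G\le\kappa^2$ and $Ee^{t(G-EG)}\le e^{t^2\kappa^2/2}$ for all real $t$ (Boucheron, Lugosi and Massart (2013), Theorems 3.20 and 5.5). Since $0\le S_{j,\lambda}\le I$, each $G_{j,\lambda}$ is such a function of $\epsilon/\sqrt v$, with $\kappa=(v/n)^{1/2}$.

The variance bound and Theorem 1(1) give $EG_{j,\lambda}\ge R_*^{1/2}-\kappa$. The exponential bound gives
$$E\max_{\mathcal N}(EG_{j,\lambda}-G_{j,\lambda})\le\kappa\{2\log(Mn^2)\}^{1/2}.$$
Together with (A.10) and $E\|y\|_n^2=\|f\|_n^2+v$, these prove (4.1).

Under the additional assumptions, $R_*\sim1/s$ and the subtracted terms in (4.1) are $o(R_*^{1/2})$. The infimum also has Lipschitz constant $\kappa$, so its variance is $o(R_*)$. Chebyshev's inequality gives the last assertion. ∎

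**Proof of Theorem 5(1).** Let $S_j$ be the matrix that maps a data vector to its fitted values at level $j$ in (5.1). It is symmetric, with $0\le S_j\le I$ and rank at most $N_j$. Put $T_0=I$ and $T_{j+1}=(I-S_j)T_j$. Each $T_j$ has operator norm at most one, and $g_j=S_jT_jy$ at the design points.

*One level.* In this step the constants do not depend on $b$, $j$ or $n$. By (2.1),
$$J_j(g)^{1/2}\sim\|g\|_{L_2(R^d)}+b^{-j\tau}\|g\|_{H^\tau(R^d)}. \tag{A.11}$$
For $u\in H^\tau(\Omega)$, define $[u]_j=\|u\|_n+b^{-j\tau}\|u\|_{H^\tau(\Omega)}$. Let $j\le j_n$, and let $g$ be the fit at level $j$ to the values of $u$. We show that
$$[u-g]_{j+1}\le C_1b^{-\tau}[u]_j. \tag{A.12}$$

There is an extension operator from $\Omega$ to $R^d$ that is bounded on both $L_2$ and $H^\tau$ (Stein (1970), Chapter VI, and interpolation). Let $\bar u$ be the extension of $u$. By (A.11) and Lemma A.2(b), $J_j(\bar u)^{1/2}\le C[u]_j$.

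Let $g^\circ$ be the orthogonal projection of $\bar u$ onto $V_j$ in the inner product of $J_j$. Then
$$J_j(g^\circ)^{1/2}\le C[u]_j,\qquad \|u-g^\circ\|_{H^\tau(\Omega)}\le Cb^{j\tau}[u]_j .$$
By the reproducing property, $u-g^\circ$ vanishes on the grid of centers. Regarded as a design, this grid satisfies (D) with $\delta=2b^{-j-1}$ and constants depending only on $d$. Lemma A.2(b) for the grid gives $\|u-g^\circ\|_{L_2(\Omega)}\le Cb^{-\tau}[u]_j$. Since $\delta_n\le b^{-j-1}$, the same lemma for the actual design gives $\|u-g^\circ\|_n\le Cb^{-\tau}[u]_j$.

Comparing the minimizer $g$ with $g^\circ$, we get
$$\|u-g\|_n^2+b^{-2\tau}J_j(g)\le Cb^{-2\tau}[u]_j^2 .$$
Thus $\|u-g\|_n\le Cb^{-\tau}[u]_j$ and, by (A.11), $\|u-g\|_{H^\tau(\Omega)}\le Cb^{j\tau}[u]_j$. This proves (A.12).

Choose $b_0$ so that $C_1b^{-\tau}\le b^{-m_0}/2$ for all $b\ge b_0$. From now on the constants may depend on $b$, $m$, $Q$ and $v$.

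*Bias.* We show that, for $f\in H^m(Q)$,
$$\|T_jf\|_n\le Cb^{-jm},\qquad 0\le j\le j_n+1. \tag{A.13}$$
Extend $f$ boundedly to $H^m(R^d)$. Let $f^{(0)}$ be its part with frequencies $\|\omega\|\le1$, and for $k\ge1$ let $f^{(k)}$ be its part with $b^{k-1}<\|\omega\|\le b^k$. Plancherel's identity and Lemma A.2(b) with $\alpha=m$ give, for $k\le j\le j_n+1$,
$$\|f^{(k)}\|_{H^\tau}\le Cb^{k(\tau-m)},\qquad\|f^{(k)}\|_n\le Cb^{-km},\qquad\Big\|f-\sum_{k\le j}f^{(k)}\Big\|_n\le Cb^{-jm}. \tag{A.14}$$

Run the levels $0,\dots,k-1$ with $f^{(k)}$ in place of $y$, and call the fits $h_0,\dots,h_{k-1}$. Comparison with the zero function in (5.1) gives
$$J_i(h_i)^{1/2}\le b^\tau\|T_if^{(k)}\|_n\le Cb^{-km}.$$
By (A.11), $\sum_{i<k}\|h_i\|_{H^\tau}\le Cb^{k(\tau-m)}$. The function $u=f^{(k)}-\sum_{i<k}h_i$ has value vector $T_kf^{(k)}$, so $\|u\|_n\le\|f^{(k)}\|_n$. Hence $[u]_k\le Cb^{-km}$.

Applying (A.12) at the levels $k,\dots,j-1$ now gives
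$$\|T_jf^{(k)}\|_n\le(b^{-m_0}/2)^{j-k}Cb^{-km}\le C2^{k-j}b^{-jm}.$$
Sum over $k\le j$ and use the last bound in (A.14) to obtain (A.13).

*Thresholding.* Put
$$a_j=\|S_jT_jf\|_n,\qquad\zeta_j=\|S_jT_j\epsilon\|_n,\qquad\eta_j=2(vN_j/n)^{1/2}.$$
Level $j$ is kept when $\|g_j\|_n>2\eta_j$. Let $d_j$ be the $\|\cdot\|_n$ distance between $S_jT_jf$ and the $j$th term of (5.2). Thus $d_j=\zeta_j$ if the level is kept, and $d_j=a_j\le2\eta_j+\zeta_j$ if it is not. If $\zeta_j\le\eta_j$, the level can be kept only when $a_j>\eta_j$. Therefore, in all cases,
$$d_j\le3\min(a_j,\eta_j)+3\zeta_j1\{\zeta_j>\eta_j\}.$$

The matrix $S_jT_j$ has rank at most $N_j$ and norm at most one. So $n\zeta_j^2/v$ is stochastically no larger than a $\chi^2$ variable with $N_j$ degrees of freedom, and Chernoff's bound gives $E\zeta_j^21\{\zeta_j>\eta_j\}\le Cn^{-1}e^{-cN_j}$.

Since $f=T_{j_n+1}f+\sum_{j\le j_n}S_jT_jf$, Minkowski's inequality and (A.13) yield
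$$(E\|\hat f^*-f\|_n^2)^{1/2}\le C\delta_n^m+C\sum_{j\ge0}\min\big(b^{-jm},\,b^{jd/2}n^{-1/2}\big)+Cn^{-1/2}.$$
Each of the three terms is $O(n^{-m/(2m+d)})$. ∎

**Proof of Theorem 5(2).** Let $F=(\Phi_j(x_i-z))$ and $G=(\Phi_j(z-z'))$, where $z$ and $z'$ run over the centers at level $j$. The matrix of the normal equations is $n^{-1}F'F+b^{-2\tau}G$. Each row of $F$ has at most $(2b+1)^d$ nonzero entries. Two centers interact only if their distance is at most $2b^{-j}$, which gives the bound $(4b+1)^d$.

If $g\in V_j$ has coefficient vector $a$, then Lemma A.2(b) and (A.11) give
$$n^{-1}a'F'Fa=\|g\|_n^2\le CJ_j(g)=Ca'Ga .$$
So it suffices to bound the condition number of $G$. The matrix $b^{-jd}G$ is a principal submatrix of the Toeplitz matrix $(\Phi((k-l)/b))_{k,l\in\mathbb Z^d}$. By Poisson summation, the symbol of this Toeplitz matrix is a positive multiple of $\sum_{l\in\mathbb Z^d}\tilde\Phi(b(\omega+2\pi l))$. By (2.1) it lies between two positive constants that do not depend on $j$, and so do the eigenvalues of $b^{-jd}G$.

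Conjugate gradients therefore need $O(\log n)$ iterations at level $j$, each of cost $O(N_j)$, and $\sum_{j\le j_n}N_j=O(n/(\log n)^2)$. Forming the equations and updating the residuals costs $O(n)$ at each of the $O(\log n)$ levels. ∎
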